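\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\hC}{\hat C}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccot}{arccot}

\title{Inner-iteration preconditioning with an arbitrary splitting matrix:\\
termination and stagnation of CG and MINRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed number of steps of a stationary iterative method is used to precondition the conjugate gradient (CG) and minimal residual (MINRES) methods for consistent symmetric, possibly singular, linear systems.
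Morikuni gave sufficient conditions for these methods to determine a solution when the splitting matrix is symmetric.
We allow any nonsingular splitting matrix and work in exact arithmetic.
We show that MINRES, in the form considered by Morikuni, determines a solution for every right-hand side if and only if the preconditioning matrix is symmetric and definite on the range of the coefficient matrix, which may be indefinite.
The same holds for CG on positive semidefinite systems.
If the preconditioning matrix is definite but not symmetric on the range, then termination fails for almost every right-hand side.
For CG with such a preconditioner, the residual stays bounded away from zero for almost every right-hand side if the preconditioned matrix on the range is not diagonalizable over the reals.
It does so on a set of positive measure if that matrix has two consecutive eigenspaces that are not orthogonal in the energy inner product.
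For rank at least two, these cases cover almost every preconditioning matrix that is definite on the range.
The results are applied to SOR inner iterations and to least squares and minimum-norm solution problems of any rank.

\smallskip
\noindent\textbf{Keywords:} Inner iterations, Nonsymmetric preconditioning, Krylov subspace methods, Singular linear systems, Least squares problems.

\noindent\textbf{AMS subject classifications:} 65F08, 65F10, 65F20.
\end{abstract}

\section{Introduction.}
Our starting point is the linear system
\begin{equation}\label{eq:sys}
Ax=b,\qquad A=A\T\in\R^{n\times n},\qquad b\in\Ran,
\end{equation}
where $A\neq0$ may be singular and $\Ran$ is its range.
The standard solvers are the conjugate gradient (CG) method \cite{HS} if $A$ is symmetric and positive semidefinite (SPSD), and the minimal residual (MINRES) method \cite{PS} if $A$ may be indefinite.
With a symmetric and positive definite (SPD) preconditioner, both reach a solution in finitely many steps; see \cite{Kaa} for CG in the singular case.
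Exact arithmetic is assumed throughout.

Let $A=M-N$ with $M$ nonsingular, and let $H=M^{-1}N$.
Starting from zero, $\ell$ steps of the associated stationary method for $Az=r$ produce $C^{(\ell)}r$, where
\begin{equation}\label{eq:Cl}
C^{(\ell)}=\sum_{i=0}^{\ell-1}H^iM^{-1},\qquad C^{(\ell)}A=I-H^\ell .
\end{equation}
For SPD systems, such inner iterations were studied as preconditioners in \cite{DGR,Adams}.
Morikuni \cite[Theorems~2.7 and 2.8]{Mor} treated \eqref{eq:sys} under two hypotheses: $M$ is symmetric, and $M$ (for odd $\ell$) or $M+N$ (for even $\ell$) is definite.
Under them, MINRES determines a solution for all $b\in\Ran$ and all initial iterates, and so does CG if $A$ is SPSD.
Later work asks less of the preconditioner.
Park and Xu \cite[Section~4]{PX} need it to be SPD only on $\Ran$ for CG, and Liu, Milzarek, and Roosta \cite{LMR} analyze MINRES with singular SPSD preconditioners.
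These results on CG and MINRES give sufficient conditions, and they assume symmetry at least on $\Ran$.

Less is known without symmetry.
The Faber--Manteuffel theorem \cite{FM} tells when a short recurrence can generate an orthogonal Krylov basis.
It does not tell whether a given recurrence still solves the system once orthogonality is lost.
Bouwmeester, Dougherty, and Knyazev \cite{BDK} observed numerically that standard CG nearly stalls with a nonsymmetric multigrid preconditioner, whereas flexible CG \cite{GY,Notay} converges.
Knyazev and Lashuk \cite{KL} constructed variable SPD preconditioners that slow CG down to the rate of steepest descent.
We know of no published result that describes the failure for a general fixed nonsymmetric preconditioner.

The same questions arise for least squares and minimum-norm solution problems.
There, CG and MINRES are applied to normal equations, which are singular in the rank-deficient case, and relaxation sweeps serve as inner iterations \cite{BE,MH13,MH15}.

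In this paper, we drop both hypotheses of \cite{Mor} and prove the following for $C=C^{(\ell)}$.
\begin{enumerate}
\item For every symmetric $A$, MINRES in the form of \cite[Algorithm~2]{Mor} determines a solution for all $b\in\Ran$ if and only if $C$ is symmetric and definite on $\Ran$.
The same holds for CG if $A$ is SPSD.
If $C$ is definite but not symmetric on $\Ran$, termination fails for almost every $b$ (Theorem~\ref{th:main}).
\item Let $A$ be SPSD and $C$ be definite on $\Ran$.
If $AC$ restricted to $\Ran$ is not diagonalizable over $\R$, then the CG residual is bounded away from zero for almost every $b$.
If it is diagonalizable with two consecutive eigenspaces that are not $A^\dag$-orthogonal, this happens on a set of positive measure (Theorem~\ref{th:stag}).
\item Let $A$ be SPSD and $C$ be definite but not symmetric on $\Ran$.
With the other usual ordering of the Lanczos step, MINRES also fails to terminate for almost every $b$, and its residual tends to infinity for some $b$ (Theorem~\ref{th:div}).
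\end{enumerate}
The sufficiency in item~1 is essentially known; our contribution is the converse and the description of the failure.
For example, take the one-dimensional Laplacian of order $n\geq3$ and fewer than $n/2$ forward Gauss--Seidel sweeps as inner iterations.
Then CG fails to converge for almost every $b$, although the sweeps alone converge for every $b$.

Section~\ref{sec:sym} develops the theory for \eqref{eq:sys}.
Sections~\ref{sec:ls} and \ref{sec:mn} transfer it to least squares and minimum-norm solution problems, and Section~\ref{sec:conc} records what remains open.

\section{Preconditioning for symmetric linear systems.}\label{sec:sym}
Unless a splitting is mentioned, $C\in\R^{n\times n}$ is an arbitrary matrix.
Let $B$ be the restriction of $AC$ to its invariant subspace $\Ran$, and let $A^\dag$ be the pseudoinverse of $A$.
For $u,v\in\Ran$, put
\begin{equation}\label{eq:form}
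[u,v]=u\T Cv=u\T A^\dag Bv .
\end{equation}
We call $C$ \emph{symmetric on} a subspace of $\Ran$ if this form is symmetric there.
We call $C$ \emph{definite on} $\Ran$ if $[u,u]\neq0$ for all nonzero $u\in\Ran$; this does not include symmetry.
In that case $[u,u]$ has a fixed sign and $B$ is nonsingular.

We write $|\cdot|$ for the Euclidean norm.
In the plane, we use
\[
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad e(\theta)=(\cos\theta,\sin\theta)\T,\qquad \det(u,v)=(Ju)\T v .
\]

\begin{lemma}\label{lm:plane}
Let $C$ be positive definite but not symmetric on $\Ran$.
Then $B$ has a two-dimensional invariant subspace $U$ on which $C$ is not symmetric.
In a suitable basis of $U$, the form \eqref{eq:form} has the matrix $I+\kappa J$ with $\kappa\ne0$, and $B$ has the matrix $E^{-1}(I+\kappa J)$ with $E$ symmetric.
If $A$ is SPSD, then $E$ is SPD.
\end{lemma}
\begin{proof}
Suppose that $C$ is symmetric on every invariant plane.
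On such a plane, \eqref{eq:form} is an inner product, and $B$ is self-adjoint because $[Bu,v]=(Bu)\T A^\dag Bv$ is symmetric in $u,v$.
Hence, $B$ has neither a nonreal eigenvalue nor a Jordan chain of length two, so it has a real eigenbasis.
Any two members of this basis span an invariant plane.
Thus, $C$ is symmetric on $\Ran$, a contradiction.

Now take a basis of $U$ that is orthonormal for the symmetric part of \eqref{eq:form}, and let $E$ be the matrix of the form $u\T A^\dag v$ in this basis.
Then \eqref{eq:form} reads $EB=I+\kappa J$ on $U$, and the right-hand side is nonsingular.
\end{proof}

\subsection{Inner-iteration preconditioned methods.}
Let $r_k=b-Ax_k$.
Preconditioned CG \cite[Algorithm~1]{Mor} starts from $p_0=Cr_0$ and computes, with $\rho_k=r_k\T Cr_k$,
\begin{equation}\label{eq:cg}
x_{k+1}=x_k+\frac{\rho_k}{p_k\T Ap_k}\,p_k,\qquad p_{k+1}=Cr_{k+1}+\frac{\rho_{k+1}}{\rho_k}\,p_k .
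\end{equation}
Preconditioned MINRES \cite[Algorithm~2]{Mor} starts from $v_0=0$, $w_1=r_0$ and computes
\begin{equation}\label{eq:mr}
\begin{gathered}
\beta_k=(w_k\T Cw_k)^{1/2},\qquad v_k=w_k/\beta_k,\qquad z_k=Cv_k,\\
\alpha_k=z_k\T Az_k,\qquad w_{k+1}=Az_k-\alpha_kv_k-\beta_kv_{k-1}.
\end{gathered}
\end{equation}
Its iterate is $x_k=x_0+(z_1,\dots,z_k)\eta$, where $\eta$ minimizes $|\beta_1e_1-T_k\eta|$.
Here, $T_k$ is the $(k+1)\times k$ tridiagonal matrix with diagonal entries $\alpha_1,\dots,\alpha_k$ and off-diagonal entries $\beta_2,\beta_3,\dots$.
As in \cite{Mor}, negative definite preconditioners are admitted: MINRES is run with $-C$ if $r_0\T Cr_0<0$.
The CG iterates do not depend on the sign of $C$.
We may therefore take a definite $C$ to be positive definite in the proofs.

Both methods stop when $r_k=0$, and we then say that they \emph{determine a solution}.
A division by zero or a negative radicand before that point is a \emph{breakdown}.
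A method \emph{stagnates} if it never breaks down and $\inf_k|r_k|>0$.
The residuals depend on $b$ and $x_0$ only through $r_0\in\Ran$.
``Almost every $r_0$'' refers to Lebesgue measure on $\Ran$; equivalently, $x_0$ is arbitrary but fixed and $b$ is almost any element of $\Ran$.

\begin{lemma}[cf.\ \cite{Kaa,PX,LMR}]\label{lm:suff}
If $C$ is symmetric and definite on $\Ran$, then MINRES determines a solution in at most $\rank A$ steps for every $r_0\in\Ran$.
So does CG if $A$ is SPSD.
\end{lemma}
\begin{proof}
The form \eqref{eq:form} is an inner product on $\Ran$.
Since $[Bu,v]=(Bu)\T A^\dag Bv$, the nonsingular operator $B$ is self-adjoint, and it is positive definite if $A$ is SPSD.
The substitution $x=x_0+Cy$ turns \eqref{eq:cg} and \eqref{eq:mr} into unpreconditioned CG and MINRES for $By=r_0$ in this inner product space.
Their finite termination is classical \cite{HS,PS}.
\end{proof}

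\subsection{Definiteness of inner-iteration preconditioning matrices.}
For symmetric splitting matrices, the parity argument of \cite[Theorem~1]{Adams} and \cite[Theorem~2.6]{Mor} carries over to $\Ran$.

\begin{lemma}\label{lm:parity}
Let $M=M\T$.
Then $C^{(\ell)}$ is symmetric.
For odd $\ell$, it is definite on $\Ran$ if and only if $M^{-1}$ is.
For even $\ell$, it is definite on $\Ran$ if and only if $M^{-1}(M+N)M^{-1}$ is.
\end{lemma}
\begin{proof}
The matrix $NM^{-1}=I-AM^{-1}$ leaves $\Ran$ invariant; call its restriction $K$.
Every matrix $H^iM^{-1}=M^{-1}(NM^{-1})^i$ is symmetric.
Hence, each form $c_j(u,v)=u\T C^{(j)}v$ on $\Ran$ is symmetric and satisfies $c_j(Ku,v)=c_j(u,Kv)$.

Let $j\in\{1,2\}$ have the parity of $\ell$.
Then $c_\ell(u,v)=c_j(u,P(K)v)$, where $P(x)=\sum_{i=0}^{\ell/j-1}x^{ji}$ is positive on $\R$.
If one of $c_j$, $c_\ell$ is definite, then $K$ has a real eigenbasis that is orthogonal for that form.
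Since $c_\ell(u,v)=P(\mu)c_j(u,v)$ whenever $Kv=\mu v$, this basis diagonalizes both forms with the same signs.
Finally, $C^{(1)}=M^{-1}$ and $C^{(2)}=M^{-1}(M+N)M^{-1}$.
\end{proof}

\subsection{Convergence conditions.}\label{sec:cond}
We first treat MINRES.
The next lemma rests on the Christoffel--Darboux identity and holds for any choice of the scalars $\alpha_j$ in \eqref{eq:mr}.

\begin{lemma}\label{lm:res}
Let $C$ be positive definite on $\Ran$ and $w_1,\dots,w_k\neq0$.
Define $y_0=0$, $y_1=1$, $\beta_{j+1}y_{j+1}=-\alpha_jy_j-\beta_jy_{j-1}$, and put $g_k=\sum_{j=1}^ky_jv_j$, $\Omega_k=\sum_{j=1}^ky_j^2$.
Then
\begin{equation}\label{eq:res}
r_{k-1}=\beta_1g_k/\Omega_k,\qquad Bg_k=y_kw_{k+1}+(\alpha_ky_k+\beta_ky_{k-1})v_k .
\end{equation}
If $v_k$ and $w_{k+1}$ are linearly independent, then $r_{k-1}\neq0$.
If $w_{k+1}=0$, then $r_{k-1}=0$ or $r_k=0$.
\end{lemma}
\begin{proof}
The vector $y=(y_1,\dots,y_k)\T$ spans the orthogonal complement of the range of $T_{k-1}$.
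Hence, $\beta_1e_1-T_{k-1}\eta=\beta_1y/\Omega_k$ at the minimizer, and multiplication by $(v_1,\dots,v_k)$ gives the first identity.
For the second, multiply $Bv_j=w_{j+1}+\alpha_jv_j+\beta_jv_{j-1}$ by $y_j$ and sum over $j$.

Since $y_k$ and $y_{k-1}$ cannot both vanish, linear independence implies $Bg_k\ne0$.
Now let $w_{k+1}=0$.
If $\alpha_ky_k+\beta_ky_{k-1}=0$, then $g_k=0$.
Otherwise, the leading $k\times k$ block of $T_k$ is nonsingular and $r_k=0$.
\end{proof}

\begin{lemma}\label{lm:mr}
Let $C$ be positive definite but not symmetric on $\Ran$.
Then there is an $r_0\in\Ran$ for which $v_k$ and $w_{k+1}$ in \eqref{eq:mr} are linearly independent for all $k$.
\end{lemma}
\begin{proof}
Take $r_0\in U$, use the coordinates of Lemma~\ref{lm:plane}, and identify $U$ with $\mathbb C$.
Then $|v_k|=1$.
Put $u_k=w_{k+1}/v_k$, $u_0=0$, and $\zeta_k=v_k^2$.
We must arrange that $\operatorname{Im}u_k\neq0$ for all $k\geq1$.

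As $\det(v,Bv)$ is a real quadratic form in $v$, there are $m\in\R$ and $c\in\mathbb C$ with
\[
f_k:=\det(v_k,Bv_k)=m+c\zeta_k+\bar c/\zeta_k .
\]
Since $\alpha_k=[Bv_k,v_k]$, the vector $Bv_k-\alpha_kv_k$ is orthogonal to $(I+\kappa J)v_k$.
It therefore equals $\gamma f_kv_k$, where $\gamma=-\kappa+\mathrm i$.
Moreover, $\beta_kv_{k-1}=\bar u_{k-1}v_k$.
Thus,
\begin{equation}\label{eq:u}
u_k=\gamma f_k-\bar u_{k-1},\qquad \zeta_{k+1}=\zeta_ku_k/\bar u_k .
\end{equation}
If $c=0$, then $m\neq0$, because $B=E^{-1}(I+\kappa J)$ is not a multiple of the identity on $U$.
In this case $\operatorname{Im}u_k=km\neq0$.

Let $c\ne0$.
We regard $\zeta=\zeta_1$ as a complex variable and define rational functions of $\zeta$ by $a_0=b_0=0$ and
\[
f_k=m+c\zeta_k+\bar c/\zeta_k,\qquad a_k=\gamma f_k-b_{k-1},\qquad b_k=\bar\gamma f_k-a_{k-1},\qquad \zeta_{k+1}=\zeta_ka_k/b_k .
\]
For $|\zeta|=1$, this is \eqref{eq:u} with $a_k=u_k$ and $b_k=\bar u_k$, as long as these do not vanish.
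Let $\deg$ denote the order of growth as $\zeta\to\infty$, and put $\chi=\gamma/\bar\gamma$.
We have $\chi^2\neq1$ because $\kappa\neq0$.
We claim that $a_k,b_k\not\equiv0$ for $k\ge1$, that $a_k/b_k\to\chi$ for odd $k$, and that
\begin{equation}\label{eq:deg}
\deg\zeta_{k+1}>\deg a_k>\deg b_k,\qquad \deg a_k\geq1\qquad\text{for even }k\geq2 .
\end{equation}
Indeed, $a_1/b_1=\chi$ and $\zeta_2=\chi\zeta$, so that
\[
a_2=c\bar\gamma(\chi^2-1)\zeta+O(1),\qquad b_2=m(\bar\gamma-\gamma)+\bar c\bar\gamma(\chi^{-1}-\chi)/\zeta .
\]
Hence, $\deg a_2=1$, $\deg b_2\in\{0,-1\}$, and $\deg\zeta_3\geq2$.

Assume \eqref{eq:deg} for an even $k$ and write $Z=\zeta_{k+1}$.
Then
\[
a_{k+1}=\gamma cZ-b_k+O(1),\qquad b_{k+1}=\bar\gamma cZ-a_k+O(1).
\]
Thus, $Q=a_{k+1}/b_{k+1}\to\chi$ and $\zeta_{k+2}=QZ$.
It follows that
\begin{align*}
a_{k+2}&=\gamma cQZ-b_{k+1}+O(1)\sim c\bar\gamma(\chi^2-1)Z,\\
b_{k+2}&=Q(\bar\gamma cZ-b_{k+1})+O(1)=Qa_k+O(1)\sim\chi a_k .
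\end{align*}
Therefore, $\deg\zeta_{k+3}=2\deg Z-\deg a_k>\deg Z$, and \eqref{eq:deg} holds for $k+2$.

By the claim, no $a_k-b_k$ with $k\geq1$ vanishes identically.
For all but countably many $\zeta$ on the unit circle, we then have $2\mathrm i\operatorname{Im}u_k=a_k-b_k\ne0$ for every $k\geq1$.
\end{proof}

We turn to CG, with $A$ SPSD and $C$ positive definite on $\Ran$.
Write $A=WW\T$ with $W$ of full column rank.
Put $\hC=W\T CW$, $r_k=W\hat r_k$, and $d_k=W\T p_k/\rho_k$.
Then $BW=W\hC$, and the Euclidean inner product in the new coordinates is the inner product $u\T A^\dag v$ on $\Ran$.
Writing $r_k$ again for $\hat r_k$, we obtain from \eqref{eq:cg}
\begin{equation}\label{eq:rd}
d_k=d_{k-1}+\frac{\hC r_k}{\rho_k},\qquad r_{k+1}=r_k-\frac{d_k}{|d_k|^2},\qquad \rho_k=r_k\T\hC r_k,\qquad d_{-1}=0 .
\end{equation}
By induction, $r_k\T d_k=1$ and $r_{k+1}\T d_k=0$.
Hence, CG does not break down, and
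\begin{equation}\label{eq:decr}
|r_{k+1}|^2=|r_k|^2-|d_k|^{-2}.
\end{equation}
The recurrence \eqref{eq:rd} can be restricted to any invariant subspace of $\hC$ that contains $r_0$.

Let $U$ be an invariant plane on which $\hC$ is not symmetric.
Choose an orthonormal basis of $U$ in which the restriction is $G=S+\kappa J$ with $S$ SPD and $\kappa>0$.
Define the $\pi$-periodic functions
\begin{equation}\label{eq:s}
q(\theta)=e(\theta)\T Se(\theta),\qquad s(\theta)=\frac{\det(e(\theta),Ge(\theta))}{q(\theta)}=\frac{\kappa+q'(\theta)/2}{q(\theta)} .
\end{equation}
The mean of $s$ is $\sigma=(\kappa/\pi)\int_0^\pi d\theta/q>0$.

\begin{lemma}\label{lm:twist}
For every $L>0$, there is an $r_0\in U$ such that $r_k\neq0$ for all $k$, and $t_k:=\det(r_k,d_k)>L$ for some $k$.
\end{lemma}
\begin{proof}
From $r_k\T d_k=1$, we get $d_k=(r_k+t_kJr_k)/|r_k|^2$ and $r_{k+1}=t_k(t_kr_k-Jr_k)/(1+t_k^2)$.
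Also, $\det(r_{k+1},d_k)=t_k$.
Hence, $r_{k+1}=0$ exactly when $t_k=0$.
Until then, the polar angle $\theta_k$ of $r_k$, taken modulo $\pi$, satisfies
\begin{equation}\label{eq:twist}
t_k=t_{k-1}+s(\theta_k),\qquad \theta_{k+1}=\theta_k-\arccot t_k,\qquad t_{-1}=0,
\end{equation}
where $\arccot$ takes values in $(0,\pi)$.
We let \eqref{eq:twist} define real numbers $t_k,\theta_k$ for all $k$.
Each $t_k$ is then an analytic function of $\theta_0\in\R$.

Fix $k\geq1$, let $V'=s$, and consider
\[
\Phi(\theta_0,\dots,\theta_k)=k\sigma\theta_k+\sum_{j=0}^{k-1}\bigl(\log\sin(\theta_j-\theta_{j+1})-V(\theta_j)\bigr),\qquad 0<\theta_j-\theta_{j+1}<\pi .
\]
Since $V(\theta+\pi)=V(\theta)+\pi\sigma$, the function $\Phi$ is unchanged when $\pi$ is added to all variables.
We may thus require $\theta_k\in[0,\pi]$, which makes the domain bounded.
As $\Phi\to-\infty$ when a difference approaches $0$ or $\pi$, the maximum is attained, and it is a critical point.

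Put $t_j=\cot(\theta_j-\theta_{j+1})$ at this point.
The equations $\partial\Phi/\partial\theta_j=0$ for $j<k$ are \eqref{eq:twist}, and $\partial\Phi/\partial\theta_k=0$ reads $t_{k-1}=k\sigma$.
Thus, the analytic function $t_{k-1}$ takes the value $k\sigma$.
Consequently, the zeros of all the $t_j$ form a countable set, while $\{\theta_0:t_{k-1}>L\}$ is open and nonempty for $k\sigma>L$.
\end{proof}

The map \eqref{eq:twist} is an area-preserving twist map, and maximizing an action is a standard device for such maps \cite{Meiss}.
For $s=0$, the map expresses Powell's observation \cite{Powell} that the Fletcher--Reeves direction keeps a constant angle with the gradient in two dimensions.

\begin{theorem}\label{th:main}
Let $A$ be symmetric and $C\in\R^{n\times n}$ be arbitrary; in particular, $C$ may be $C^{(\ell)}$ for any splitting and any $\ell$.
The following hold for MINRES \eqref{eq:mr}, and also for CG \eqref{eq:cg} if $A$ is SPSD.
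\begin{enumerate}
\item The method determines a solution for all $b\in\Ran$ and all $x_0\in\R^n$ if and only if $C$ is symmetric and definite on $\Ran$.
\item If $C$ is definite but not symmetric on $\Ran$, then for almost every $r_0$ the method runs forever without breakdown and without determining a solution.
\item If $C=C^{(\ell)}$ with $M=M\T$, the condition in item~1 means that $M^{-1}$ (for odd $\ell$) or $M^{-1}(M+N)M^{-1}$ (for even $\ell$) is definite on $\Ran$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with item~2.
For MINRES, the vectors $\tilde w_k=\beta_1\cdots\beta_kv_k$ satisfy $\tilde w_0=0$, $\tilde w_1=r_0$, and
\[
\tilde w_{k+1}=(B-\alpha_kI)\tilde w_k-\beta_k^2\tilde w_{k-1},\qquad
\alpha_k=\frac{[B\tilde w_k,\tilde w_k]}{[\tilde w_k,\tilde w_k]},\qquad
\beta_{k+1}^2=\frac{[\tilde w_{k+1},\tilde w_{k+1}]}{[\tilde w_k,\tilde w_k]} .
\]
They are therefore rational functions of $r_0$.
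At the vector given by Lemma~\ref{lm:mr}, all of them are defined and each pair $\tilde w_k,\tilde w_{k+1}$ has a nonzero $2\times2$ minor.
The same is then true outside a countable union of proper algebraic subsets of $\Ran$, and Lemma~\ref{lm:res} applies.
For CG, each $r_k$ is a rational function of $r_0$, and it is defined and nonzero at the vector given by Lemmas~\ref{lm:plane} and \ref{lm:twist}.
The conclusion follows in the same way.

In item~1, sufficiency is Lemma~\ref{lm:suff}.
If $C$ is not definite on $\Ran$, choose $r_0\neq0$ in $\Ran$ with $[r_0,r_0]=0$.
Then $\beta_1=0$ and $\rho_0=0$, and both methods break down.
If $C$ is definite but not symmetric on $\Ran$, use item~2.
Item~3 is Lemma~\ref{lm:parity}.
\end{proof}

Thus, for nonsingular $A$ and symmetric $M$, the conditions of \cite{Mor} are necessary.
For singular $A$ they are not: with $A=\diag(1,0)$ and $M=\diag(1,-1)$, both $M$ and $M+N$ are indefinite, but item~3 is satisfied for every $\ell$.

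\subsection{Stagnation of CG.}
A method that does not terminate might still converge.
We now bound the CG residuals from below.
Throughout this subsection, $A$ is SPSD, $C$ is definite on $\Ran$, and we work with \eqref{eq:rd}.

\begin{lemma}\label{lm:nondiag}
If the minimal polynomial of $r_0$ with respect to $\hC$ has a nonreal root or a multiple root, then CG stagnates.
\end{lemma}
\begin{proof}
By restricting to the Krylov subspace of $r_0$, we may assume that $r_0$ is a cyclic vector.
There is then a vector $w\neq0$ with $w\T\hC=\lambda w\T$ such that either $\lambda\notin\R$, or $\lambda$ and $w$ are real and $g\T\hC=\lambda g\T+w\T$ for some real $g$.
Since $r_0$ is cyclic, $w\T r_0\neq0$.
Put $z_k=w\T r_k$, $\delta_k=w\T d_k$, and
\[
Y_k=\sum_{j=0}^k\frac{|z_j|^2}{\rho_j},\qquad Y_k'=\sum_{j=0}^k\frac{|\delta_j|^2}{|d_j|^2},\qquad \Sigma_k=Y_k+Y_k'>0 .
\]
By \eqref{eq:rd}, $\delta_k=\delta_{k-1}+\lambda z_k/\rho_k$ and $z_{k+1}=z_k-\delta_k/|d_k|^2$.
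Hence, by induction,
\begin{equation}\label{eq:cd1}
\bar z_{k+1}\delta_k=\lambda Y_k-Y_k' .
\end{equation}
In the case of real $\lambda$, we also have
\begin{equation}\label{eq:cd2}
z_{k+1}\,g\T d_k-\delta_k\,g\T r_{k+1}=Y_k .
\end{equation}
Indeed, the left-hand side equals $z_k\,g\T d_k-\delta_k\,g\T r_k$, which exceeds $z_k\,g\T d_{k-1}-\delta_{k-1}\,g\T r_k$ by $z_k^2/\rho_k$.

Below, $K_1,K_2$ do not depend on $k$.
In both cases,
\begin{equation}\label{eq:key}
\Sigma_k\leq K_1\bigl(|z_{k+1}|\,|d_k|+|\delta_k|\,|r_{k+1}|\bigr).
\end{equation}
For nonreal $\lambda$, this follows from \eqref{eq:cd1}, because $|\lambda Y-Y'|/(Y+Y')$ has a positive lower bound for $Y,Y'\geq0$.
For real $\lambda$, \eqref{eq:cd2} bounds $Y_k$, and then \eqref{eq:cd1} bounds $Y_k'$.
In particular, $r_{k+1}\neq0$, so CG never stops.

Let $\mu_k=|z_k|^2/\rho_k+|\delta_k|^2/|d_k|^2=\Sigma_k-\Sigma_{k-1}$ and $R_k=|r_k|\,|d_k|\geq1$.
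Using $\rho_k\leq\|\hC\|_2|r_k|^2$ and $|r_{k+1}|\leq|r_k|$, we find
\[
|z_{k+1}|\,|d_k|\leq|z_k|\,|d_k|+\frac{|\delta_k|}{|d_k|}\leq(\|\hC\|_2^{1/2}+1)R_k\sqrt{\mu_k},\qquad
|\delta_k|\,|r_{k+1}|\leq R_k\sqrt{\mu_k} .
\]
Therefore, \eqref{eq:key} yields
\[
R_k^{-2}\leq K_2\frac{\mu_k}{\Sigma_k^2}\leq K_2\Bigl(\frac1{\Sigma_{k-1}}-\frac1{\Sigma_k}\Bigr),\qquad k\geq1,
\]
so that $\sum_kR_k^{-2}<\infty$.
By \eqref{eq:decr}, $|r_{k+1}|^2=(1-R_k^{-2})|r_k|^2$, and no factor is zero.
Hence, $|r_k|$ has a positive limit.
\end{proof}

In the diagonalizable case, we show that large values of $t_k$ in a suitable plane lead to stagnation, and that this persists under perturbations out of the plane.

\begin{lemma}\label{lm:trap}
Let $\hC$ have order $\nu$, and let $U$ be an invariant plane on which $\hC$ is not symmetric.
Suppose that $\nu=2$, or that $\hC$ has $\nu$ distinct real eigenvalues and the two eigenvalues $\lambda_-<\lambda_+$ that belong to $U$ are consecutive.
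Then CG stagnates for all $r_0$ in a nonempty open subset of $\R^\nu$.
\end{lemma}
\begin{proof}
\emph{Step 1: a limiting flow.}
While $r_{k+1}\neq0$, put
\[
\xi_k=\frac{r_{k+1}}{|r_{k+1}|},\qquad u_k=\frac{d_k}{|d_k|},\qquad h_k=\frac1{|r_{k+1}|\,|d_k|} .
\]
The point $P_k=(\xi_k,u_k)$ lies on the compact manifold $\mathcal M$ of orthonormal pairs.
By \eqref{eq:decr}, $|r_k|^2=(1+h_k^2)|r_{k+1}|^2$, so CG stagnates if it never stops and $\sum h_k^2<\infty$.

Let $f(\xi)=\hC\xi/(\xi\T\hC\xi)$, $a=u_k+h_kf(\xi_k)$, and $a'=\xi_k-h_ka/|a|^2$.
Then \eqref{eq:rd} becomes
\[
u_{k+1}=a/|a|,\qquad \xi_{k+1}=a'/|a'|,\qquad h_{k+1}=h_k/(|a|\,|a'|).
\]
Here $|a'|^2=1-h_k^2/|a|^2$, so the next residual is nonzero when $h_k$ is small.
Put $\gamma(\xi,u)=u\T f(\xi)$ and $X(\xi,u)=(-u,\,f(\xi)-\gamma u)$.
Uniformly on $\mathcal M$,
\begin{equation}\label{eq:euler}
P_{k+1}=P_k+h_kX(P_k)+O(h_k^2),\qquad \log\frac{h_{k+1}}{h_k}=-h_k\gamma(P_k)+O(h_k^2).
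\end{equation}
The field $X$ is tangent to $\mathcal M$.
Its flow $\varphi_\tau$ satisfies
\begin{equation}\label{eq:flow}
\ddot\xi+\gamma\dot\xi+\hC\xi/(\xi\T\hC\xi)=0 .
\end{equation}
In the notation of \eqref{eq:s}, it has the $2\pi$-periodic orbit $\Gamma$ given by $\xi=e(-\tau)\in U$, $u=J\xi$.
Along $\Gamma$, we have $\gamma=s(-\tau)$, whose mean is $\sigma>0$.

\emph{Step 2: $\Gamma$ is asymptotically stable.}
If $\nu=2$, then $\Gamma$ is a connected component of $\mathcal M$ and there is nothing to prove.
Let $\nu>2$.
The left eigenvectors $w$ of $\hC$ with eigenvalues $\lambda\neq\lambda_\pm$ form a basis of $U^\perp$.
The corresponding functions $y=w\T\xi$ and $\dot y=-w\T u$ are coordinates on $\mathcal M$ transversal to $\Gamma$.
Write $q$ for $q(-\tau)$.
By \eqref{eq:flow} and \eqref{eq:s}, the nontrivial Floquet multipliers of $\Gamma$ are those of the equations
\begin{equation}\label{eq:ince}
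q\ddot y+(\kappa-\dot q/2)\dot y+\lambda y=0,
\end{equation}
which are of Ince's type \cite{MW}.
All eigenvalues of $\hC$ are positive, so $\lambda\in(0,\lambda_-)\cup(\lambda_+,\infty)$.
A periodic orbit is orbitally asymptotically stable if its nontrivial multipliers lie in the open unit disc \cite[Chapter~13]{CL}.
It suffices to check this property for all $\lambda$ in these two intervals.

The monodromy matrix of \eqref{eq:ince} over the period $\pi$ has determinant $D=e^{-\pi\sigma}\in(0,1)$.
Let $\Delta(\lambda)$ be its trace, which is continuous in $\lambda$.
Both multipliers lie in the open unit disc if $|\Delta|<1+D$.
If $|\Delta|=1+D$, then $1$ or $-1$ is a multiplier, and there is a real $2\pi$-periodic solution $y\not\equiv0$.

Multiply \eqref{eq:ince} for such a solution by $\dddot y+\dot y$ and integrate over $[0,2\pi]$.
The term with $\lambda$ integrates to zero.
Since $q$ is a linear combination of $1,\cos2\tau,\sin2\tau$, integration by parts gives
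\[
\int(q\ddot y-\tfrac12\dot q\dot y)(\dddot y+\dot y)\,d\tau=-\int(\dot q+\tfrac14\dddot q)\,\dot y^2\,d\tau=0 .
\]
What remains is $\kappa\int(\dot y^2-\ddot y^2)\,d\tau=0$.
By Parseval's identity, $y=c_0+c\T e(-\tau)$ with $c_0\in\R$ and $c\in\R^2$.
In view of \eqref{eq:flow}, such a function solves \eqref{eq:ince} exactly when $\lambda c_0=0$ and $c\T G=\lambda c\T$.
Hence, $|\Delta(\lambda)|=1+D$ only for $\lambda\in\{0,\lambda_-,\lambda_+\}$, and
\[
\Delta(0)=1+D,\qquad \Delta(\lambda_\pm)=-(1+D).
\]
By continuity, $|\Delta|<1+D$ on $(0,\lambda_-)$.

The same inequality holds on $(\lambda_+,\infty)$ once we know that $\Delta$ has a zero there.
The Dirichlet problem for \eqref{eq:ince} on $[0,\pi]$ is a regular Sturm--Liouville problem.
Its eigenvalues tend to $+\infty$, and the $j$th eigenfunction has $j-1$ interior zeros.
At the $j$th eigenvalue, the monodromy matrix is triangular, with determinant $D>0$ and a diagonal entry $\dot y(\pi)/\dot y(0)$ of sign $(-1)^j$.
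Thus, $\Delta$ changes sign at arbitrarily large $\lambda$, as required.

\emph{Step 3: a trapping region.}
Take a multiple $T_0$ of $2\pi$ with $\sigma T_0\geq3$.
Then $\int_0^{T_0}\gamma(\varphi_\tau P)\,d\tau\geq2$ for $P$ in a neighborhood of $\Gamma$.
By Step~2, there is a compact neighborhood $\mathcal N$ of $\Gamma$ whose forward orbits stay in that neighborhood and approach $\Gamma$ uniformly.
Hence, for a large multiple $T$ of $T_0$,
\[
\varphi_T(\mathcal N)\subset\operatorname{int}\mathcal N,\qquad \int_0^T\gamma(\varphi_\tau P)\,d\tau\geq2\quad\text{for }P\in\mathcal N .
\]
Suppose that $P_k\in\mathcal N$ and that $h=h_k$ is small.
By \eqref{eq:euler}, the numbers $h_k,h_{k+1},\dots$ stay in $[h/K,Kh]$ until their sum reaches $T$, where $K$ depends only on $T$ and $\hC$.
Let $k'$ be the first index with $h_k+\dots+h_{k'-1}\geq T$.
Then $\sum_{k\leq j<k'}h_j^2=O(h)$.

The first relation in \eqref{eq:euler} is a one-step method for the flow, with step sizes $h_j$ and local errors $O(h_j^2)$.
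By Gronwall's inequality, $P_j=\varphi_{h_k+\dots+h_{j-1}}(P_k)+O(h)$ for $k\leq j\leq k'$.
Summing the second relation, we obtain
\[
P_{k'}=\varphi_T(P_k)+O(h),\qquad \log(h_{k'}/h)\leq-2+O(h),
\]
uniformly for $P_k\in\mathcal N$.
Thus, there is an $h_*>0$ such that $h<h_*$ implies $P_{k'}\in\mathcal N$ and $h_{k'}\leq h/2$.
Repeating the argument gives $\sum h_j^2<\infty$.
CG therefore stagnates as soon as $(P_k,h_k)\in\mathcal N\times(0,h_*)$ for some $k$.

\emph{Step 4: entering the region.}
Lemma~\ref{lm:twist} provides an $r_0\in U$ for which CG never stops and $t_k>1/h_*$ for some $k$.
As $d_k=t_kJr_{k+1}/|r_{k+1}|^2$, we have $P_k\in\Gamma$ and $h_k=1/t_k<h_*$.
The pair $(P_k,h_k)$ depends continuously on the initial vector near $r_0$.
Hence, it lies in $\mathcal N\times(0,h_*)$ for all initial vectors in a neighborhood of $r_0$ in $\R^\nu$.
\end{proof}

\begin{theorem}\label{th:stag}
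Let $A$ be SPSD and $C$ be definite on $\Ran$.
\begin{enumerate}
\item If $B$ is not diagonalizable over $\R$, then CG stagnates for all $r_0$ outside a finite union of proper subspaces of $\Ran$.
\item If $B$ is diagonalizable over $\R$, and the eigenspaces of two consecutive distinct eigenvalues are not orthogonal in the inner product $u\T A^\dag v$, then CG stagnates for a set of $r_0$ of positive measure.
\item If $C$ is not symmetric on $\Ran$, then CG stagnates for some $r_0$.
\end{enumerate}
If $\rank A\geq2$, then item~1 or item~2 applies to almost every matrix $C$ that is definite on $\Ran$.
\end{theorem}
\begin{proof}
Outside a finite union of proper subspaces, the minimal polynomial of $r_0$ is that of $B$.
Thus, item~1 follows from Lemma~\ref{lm:nondiag}.
Item~3 follows from Lemma~\ref{lm:trap} applied to the restriction to the plane of Lemma~\ref{lm:plane}.

For item~2, let $\lambda_1<\dots<\lambda_\nu$ be the distinct eigenvalues of $\hC$, and let the eigenspaces of $\lambda_i$ and $\lambda_{i+1}$ be nonorthogonal.
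Write $r_0=\sum_jc_jw_j$, where $c_j\in\R$ and $w_j$ is a unit vector in the $j$th eigenspace.
For almost every $(w_1,\dots,w_\nu)$ in the product of the unit spheres,
\[
w_i\T\hC w_{i+1}-w_{i+1}\T\hC w_i=(\lambda_{i+1}-\lambda_i)\,w_i\T w_{i+1}\neq0 .
\]
Lemma~\ref{lm:trap} then applies on the span of $w_1,\dots,w_\nu$ and gives a nonempty open set of stagnating $(c_1,\dots,c_\nu)$.
The stagnating $r_0$ form a Borel set, so Tonelli's theorem in polar coordinates shows that this set has positive measure.

Finally, if neither item applies, then $\hC$ has a multiple eigenvalue, or it has simple real eigenvalues and two orthogonal eigenvectors.
Both kinds of matrices form sets of positive codimension, and the linear map $C\mapsto\hC$ is onto.
\end{proof}

\subsection{The other ordering of the Lanczos step.}
Many implementations of MINRES follow Paige \cite{Paige} and replace $\alpha_k$ in \eqref{eq:mr} by
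\begin{equation}\label{eq:paige}
\alpha_k=z_k\T(Az_k-\beta_kv_{k-1}).
\end{equation}
This changes nothing if $C$ is symmetric on $\Ran$.
Otherwise, the iteration is different and needs its own analysis.

\begin{theorem}\label{th:div}
Let $A$ be SPSD, and let $C$ be definite but not symmetric on $\Ran$.
Then MINRES with \eqref{eq:paige} fails to determine a solution for almost every $r_0$, and $|r_k|\to\infty$ for some $r_0$.
\end{theorem}
\begin{proof}
Take $r_0\in U$ and use the coordinates of Lemma~\ref{lm:plane}.
Now $[w_{k+1},v_k]=0$, so $\pm v_{k+1}$ is $v_k$ rotated by $\phi=\arccot(-\kappa)\in(0,\pi)$.
Reversing the signs of both $\beta_{k+1}$ and $v_{k+1}$ does not affect the iterates.
Allowing signed $\beta_k$, we may thus take $v_k=e(\theta+(k-1)\phi)$.
Then $v_kv_k\T=I/2+O_k$, where the matrices $O_k$ have mean zero in $\theta$ and bounded partial sums, because $e^{2\mathrm i\phi}\neq1$.

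The numbers $\tau_k=\det(v_k,w_{k+1})=\beta_{k+1}\sin\phi$ satisfy $\tau_k=\tau_{k-1}+\det(v_k,Bv_k)$ with $\tau_0=0$.
Hence,
\begin{equation}\label{eq:tau}
\tau_k=km+\tr\bigl(J\T B(O_1+\dots+O_k)\bigr),\qquad m=\tfrac12\tr(J\T B)=\tfrac12\kappa\tr E^{-1}\neq0 .
\end{equation}
Each $\tau_k$ is a trigonometric polynomial in $\theta$ with nonzero mean, so we can fix $\theta$ with $\tau_k\neq0$ for all $k\geq1$.
The coefficient \eqref{eq:paige} is again a rational function of $r_0$, and the first assertion follows as in Theorem~\ref{th:main}.

For this $\theta$, Lemma~\ref{lm:res} gives $g_k\neq0$ and $Bg_k=\beta_{k+1}(y_kv_{k+1}-y_{k+1}v_k)$.
Thus, $\tau_ky_k=\det(v_k,Bg_k)$ and $\tau_ky_{k+1}=\det(v_{k+1},Bg_k)$.
It follows that $y_k=O(|g_k|/k)$ and
\[
g_{k+1}=\Bigl(I+\frac{v_{k+1}v_{k+1}\T J\T B}{\tau_k}\Bigr)g_k=\Bigl(I+\frac{\Lambda+Q_{k+1}-Q_k}{k}+O(k^{-2})\Bigr)g_k,
\]
where $\Lambda=J\T B/(2m)$ and the matrices $Q_k=(O_1+\dots+O_k)J\T B/m$ are bounded.
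For large $k$, the vectors $\tilde g_k=(I+Q_k/k)^{-1}g_k$ therefore satisfy
\[
\tilde g_{k+1}=(I+\Lambda/k+O(k^{-2}))\tilde g_k .
\]
We have $\tr\Lambda=1$ and $\det\Lambda=(1+\kappa^2)/(4m^2\det E)>0$, so both eigenvalues of $\Lambda$ have real parts in $(0,1)$.
Choose $\varepsilon>0$ and an inner product in which the Rayleigh quotients of $\Lambda$ lie in $[2\varepsilon,1-2\varepsilon]$.
In its norm, $1+\varepsilon/k\leq\|\tilde g_{k+1}\|/\|\tilde g_k\|\leq1+(1-\varepsilon)/k$ for large $k$.
Hence, for some $K$ and all $1\leq j\leq k$,
\[
|g_j|\leq Kj^{1-\varepsilon},\qquad |g_j|\leq K(j/k)^\varepsilon|g_k| .
\]
Multiplying these bounds gives
\[
\Omega_k=O\Bigl(\sum_{j\leq k}|g_j|^2/j^2\Bigr)=O\bigl(|g_k|\,k^{-\varepsilon}\log k\bigr).
\]
By \eqref{eq:res}, $|r_{k-1}|$ is at least a positive multiple of $k^\varepsilon/\log k$ for large $k$.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{th:main}, this theorem does not extend to indefinite $A$.
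For $A=\diag(1,-1)$ and $C=I+J/\sqrt3$, we have $m=0$ and $\phi=2\pi/3$, so \eqref{eq:tau} gives $\tau_3=0$.
By Lemma~\ref{lm:res}, MINRES with \eqref{eq:paige} determines a solution in at most three steps for every $r_0$.
\end{remark}

\subsection{Specific inner-iteration preconditioning methods.}
The Richardson, Jacobi overrelaxation, and symmetric SOR methods have symmetric splitting matrices, so item~3 of Theorem~\ref{th:main} decides these cases.
We now consider forward SOR.
Write $A=L+D+L\T$ with $D$ diagonal and $L$ strictly lower triangular, and let $M=\omega^{-1}D+L$.

\begin{theorem}\label{th:sor}
Let $A$ be SPSD with positive diagonal entries, and let $0<\omega<2$.
Then $C^{(\ell)}$ is positive definite on $\Ran$ for every $\ell$.
If $A$ is SPD and $C^{(\ell)}$ is symmetric, then $H^{2\ell}=(1-\omega)^{2\ell}I$.
Consequently, for SPD $A$:
\begin{enumerate}
\item if the spectral radius of $H$ exceeds $|1-\omega|$, then for every $\ell$, CG and MINRES fail to determine a solution for almost every $r_0$;
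\item if $\omega=1$, they determine a solution for all $r_0$ if and only if $H^\ell=0$, that is, the inner iterations already solve the system exactly.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $M+M\T-A=(2/\omega-1)D$ and the classical identity
\[
A-H\T AH=(M^{-1}A)\T(M+M\T-A)(M^{-1}A).
\]
Thus, $H$ does not increase the $A$-seminorm of any $x$, and it decreases it if $Ax\neq0$.
Hence, $[Ax,Ax]=x\T A(I-H^\ell)x>0$ whenever $Ax\neq0$.

Let $A$ be SPD and $C^{(\ell)}$ be symmetric.
The $A$-adjoint of $H$ is $H^*=I-(M\T)^{-1}A$, and \eqref{eq:Cl} gives $H^\ell=(H^*)^\ell$.
Thus, $H^\ell$ is diagonalizable with real eigenvalues, and each eigenspace $\mathcal X$ is invariant under $H$ and $H^*$.
It is then invariant under the nonsingular matrices $M^{-1}A$ and $(M\T)^{-1}A$, so $M\mathcal X=A\mathcal X=M\T\mathcal X$.
It follows that $D\mathcal X=A\mathcal X$, and that $\mathcal X$ is invariant under the nilpotent matrices $D^{-1}L$ and $D^{-1}L\T$.

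We now apply Kahan's determinant argument (see \cite{Young}) on $\mathcal X$.
Since
\[
H=(I+\omega D^{-1}L)^{-1}\bigl((1-\omega)I-\omega D^{-1}L\T\bigr),
\]
the restriction of $H$ to $\mathcal X$ has determinant $(1-\omega)^{\dim\mathcal X}$.
Therefore, every eigenvalue of $H^\ell$ has modulus $|1-\omega|^\ell$, and $H^{2\ell}=(1-\omega)^{2\ell}I$.
The two items follow from Theorem~\ref{th:main}; note that $H^\ell=0$ means $C^{(\ell)}=A^{-1}$.
\end{proof}

For $A=\operatorname{tridiag}(-1,2,-1)$ of order $n\geq3$ and $\omega=1$, the matrix $H$ has rank $n-1$, and its eigenvalue $0$ has algebraic multiplicity $\lceil n/2\rceil$ \cite{Young}.
Hence, $H^\ell$ is not diagonalizable for $\ell<n/2$.
As $B$ is similar to $I-H^\ell$, item~1 of Theorem~\ref{th:stag} proves the example in the introduction.

\section{Application to least squares problems.}\label{sec:ls}
Let $F\in\R^{m\times n}$ be nonzero and of any rank, and consider $\min_x|c-Fx|$ with $c\in\R^m$.
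Take $A=F\T F=M-N$ and $b=F\T c$, so that $\Ran$ is the range of $F\T$.
For every $C$, the preconditioned CGLS method is a rearrangement of \eqref{eq:cg}.

\begin{theorem}\label{th:ls}
CGLS with $\ell$ inner iterations determines a least squares solution for all $c$ and $x_0$ if and only if $FC^{(\ell)}F\T$ is symmetric and semidefinite with the same rank as $F$.
The same holds for MINRES applied to the normal equations.
If $C^{(\ell)}$ is definite on $\Ran$ and $H^\ell$ has a nonreal eigenvalue, then for every $x_0$ and almost every $c$ the CGLS iterates satisfy $\inf_k|F(x_k-F^\dag c)|>0$.
\end{theorem}
\begin{proof}
We have $[F\T y,F\T y']=y\T FC^{(\ell)}F\T y'$, so the stated condition is that of Theorem~\ref{th:main}.
By \eqref{eq:Cl}, $BA=A(I-H^\ell)$, and $H$ is the identity on the null space of $A$.
Hence, a nonreal eigenvalue of $H^\ell$ gives one of $B$.
The affine map $c\mapsto r_0$ is onto $\Ran$, and $r_k=F\T F(F^\dag c-x_k)$.
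Theorem~\ref{th:stag} completes the proof.
\end{proof}

For symmetric $M$, Lemma~\ref{lm:parity} allows us to replace $\ell$ in the criterion by $1$ or $2$, according to its parity.
If $F$ has no zero column, SOR sweeps with $0<\omega<2$ satisfy the definiteness assumption by Theorem~\ref{th:sor}.

\section{Application to minimum-norm solution problems.}\label{sec:mn}
For $c$ in the range of $F$, the minimum-norm solution of $Fx=c$ is $x=F\T u$, where $FF\T u=c$.
Take $A=FF\T=M-N$.
The preconditioned CGNE method \cite{Craig} is \eqref{eq:cg} for this system, written in terms of $x_k=F\T u_k$.

\begin{theorem}
CGNE with $\ell$ inner iterations determines the minimum-norm solution for all $c$ in the range of $F$ and all $x_0$ in the range of $F\T$ if and only if $F\T C^{(\ell)}F$ is symmetric and semidefinite with the same rank as $F$.
The same holds for MINRES applied to $FF\T u=c$.
If $C^{(\ell)}$ is definite on the range of $F$ and $H^\ell$ has a nonreal eigenvalue, then for every such $x_0$ and almost every such $c$ the CGNE iterates satisfy $\inf_k|x_k-F^\dag c|>0$.
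\end{theorem}
\begin{proof}
The iterates $x_k$ lie in the range of $F\T$, so $r_k=F(F^\dag c-x_k)$ vanishes exactly when $x_k=F^\dag c$.
The rest is the proof of Theorem~\ref{th:ls} with $F$ and $F\T$ exchanged.
\end{proof}

\section{Conclusions.}\label{sec:conc}
We replaced the sufficient conditions of \cite{Mor} by a necessary and sufficient one that is valid for every splitting and every number of inner iterations.
It covers MINRES \eqref{eq:mr} for all consistent symmetric systems, and CG for SPSD systems.
For SPSD systems of rank at least two, almost every preconditioner that is definite on the range makes CG stagnate on a set of right-hand sides of positive measure.

Two questions are not settled here.
If $C$ is definite but not symmetric on $\Ran$, and $B$ is diagonalizable over $\R$ with all consecutive eigenspaces orthogonal, we proved that CG stagnates for some right-hand side, but we do not know whether such right-hand sides have positive measure.
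For MINRES with the ordering \eqref{eq:mr}, we proved the failure of termination, but did not determine whether the residuals can converge in the limit for all right-hand sides.

\end{document}
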